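\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newenvironment{proof}{\emph{Proof.}}{\hfill $\square$ \\}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\spn}{\mathrm{span}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Dual Geometric Test for Forward-Flatness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Forward-flatness of a discrete-time system means that its state and input
can be recovered from the present and future values of an output with as
many components as the input. Kolar, Schrotshamer and Sch{\"o}berl have
shown that a smooth submersive system is forward-flat around an equilibrium
if and only if a certain sequence of codistributions ends with zero,
provided that the codistributions involved have locally constant dimension.
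We give a short, self-contained proof of this theorem under the same
assumptions. It uses linear algebra, the rules of differentiation and the
inverse function theorem, and it needs no system decompositions, Cauchy
characteristics or Frobenius theorem. For forward-flat systems satisfying
these assumptions, the proof also yields a flat output without the
integration of any differential equation, and the highest shift in the
associated parameterization is the smallest possible.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Flatness goes back to the work of Fliess, L{\'e}vine, Martin and Rouchon on
nonlinear continuous-time systems, see e.g. \cite{FLMR}. The trajectories of
a flat system are parameterized by those of a flat output, which can be
prescribed freely. This makes the property valuable for motion planning and
tracking, and raises the question of how to recognize it from the system
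equations.

For discrete-time systems, the notion in which forward-shifts take the place
of time derivatives (\cite{SA}, \cite{KK}) is called forward-flatness, to
distinguish it from the wider notion of \cite{DKS} that admits
backward-shifts as well. Under regularity assumptions, the recognition
problem for forward-flatness is solved. Kolar, Sch{\"o}berl and Diwold
\cite{KSD} proved that a forward-flat system splits into a smaller
forward-flat subsystem and an endogenous dynamic feedback. In \cite{KDS} they
turned this into a test with involutive distributions, which extends
Grizzle's test for static feedback linearizability \cite{Grizzle}. The dual
test with codistributions, which is our subject, is due to Kolar,
Schrotshamer and Sch{\"o}berl \cite{KSS}. The two tests are compared in
\cite{SKS}.

All proofs of these tests that we know of proceed by repeated decomposition.
In \cite{KSS}, Cauchy characteristics show that the sequence of
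codistributions is well-defined, and a computation with wedge products shows
that it is integrable. The Frobenius theorem then converts a drop in
dimension into a triangular decomposition, and the sequence of the subsystem
is identified with the tail of the original sequence. Finally, flatness is
transferred between system and subsystem, and the decomposition theorem of
\cite{KSD} is invoked, together with the elimination of redundant inputs. In
\cite{KDS} involutivity is obtained more quickly, but the Frobenius theorem
and the decompositions are needed all the same. Schlacher and Lindorfer
\cite{SL} derive the necessity of a decomposition without differential
geometry. They also iterate the decomposition, and obtain flat outputs from
partial differential equations. The recent test for backward-flatness in
\cite{KSSb} again rests on decompositions.

The aim of this paper is to prove the theorem of \cite{KSS} directly, in its
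original setting: smooth submersive systems near an equilibrium, with
codistributions of locally constant dimension. Redundant inputs are allowed,
and flat outputs may depend on any finite number of forward-shifts of the
input. The proof consists of three observations. First, each codistribution
of the sequence is spanned by the differentials of certain Taylor
coefficients, so no integrability condition has to be verified. Second, if a
flat output exists, then each step of the sequence removes one of its
forward-shifts, until none is left. Third, if the sequence ends with zero,
then a single basis selection produces a flat output. No subsystem is ever
formed, and no result of the flatness literature is used.

Several tools are borrowed. Adapted coordinates are taken from \cite{KSD},
where one also finds the device of fixing variables at constant values
(applied there to future inputs). Normalized bases are a standard device and
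are used in \cite{KDS} and \cite{SL}. Selecting a basis along a nested
sequence is familiar from the Brunovsky normal form, see \cite{AKM} for
1-forms in discrete time. Our proof also gives a flat output and the minimal
order of a flat parameterization. These supplements have a precedent in
\cite{KSSb}, where a backward-flat output and a bound on the order of its
shifts are derived from the corresponding sequence.

Sections \ref{sec:notation} and \ref{sec:systems} fix the notation and recall
forward-flatness. The first observation is proved in Section
\ref{sec:invariant}, and the other two, followed by the theorem, in Section
\ref{sec:test}. In Section \ref{sec:examples} the construction is applied to
two examples from \cite{KSS}.

\section{Notation and Geometric Preliminaries}\label{sec:notation}

All functions and 1-forms are smooth, involve finitely many coordinates, and
are considered on a neighborhood of a fixed base point, which may be shrunk
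finitely many times. A tuple of functions $g=(g^{1},\ldots,g^{p})$ is called
independent if the differentials $\rd g=(\rd g^{1},\ldots,\rd g^{p})$ are
linearly independent at the base point. For independent $g$ and any function
$h$,
\begin{equation}
\rd h\in\spn\{\rd g\}\quad\Longrightarrow\quad h=H(g)
\label{eq:dependence}
\end{equation}
with a smooth function $H$. Indeed, by the inverse function theorem $g$ is
part of a coordinate system, and the derivatives of $h$ with respect to the
remaining coordinates vanish.

A codistribution is the span of a family of 1-forms, i.e., the set of their
finite linear combinations with smooth coefficients. The empty family spans
$0$. If the pointwise dimension is constant, then generators which form a
basis at the base point form a basis nearby, and membership can be checked
pointwise. Intersections are taken pointwise. The symbol $\subset$ allows
equality.

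The Lie derivative of 1-forms along a vector field $v$ is determined by
\begin{equation}
L_{v}(a\,\rd g)=(L_{v}a)\,\rd g+a\,\rd(L_{v}g)\,,\label{eq:Lie}
\end{equation}
where $L_{v}$ acts on functions as the directional derivative.

\section{Discrete-time Systems and Forward-flatness}\label{sec:systems}

Let
\begin{equation}
x^{+}=f(x,u)\,,\qquad\mathrm{rank}(\partial_{(x,u)}f)=n\label{eq:sys}
\end{equation}
be a smooth submersive system with $n\geq1$ states, $m$ inputs and an
equilibrium $x_{0}=f(x_{0},u_{0})$. Writing $u_{[\alpha]}$ for the input
$\alpha$ steps ahead, we work in the space with coordinates
$(x,u,u_{[1]},\ldots)$ and base point $(x_{0},u_{0},u_{0},\ldots)$. The
forward-shift acts on functions by
\[
\delta(g(x,u,u_{[1]},\ldots))=g(f(x,u),u_{[1]},u_{[2]},\ldots)
\]
and on 1-forms by $\delta(a\,\rd g)=\delta(a)\,\rd\delta(g)$.

\begin{defn}
An $m$-tuple $y=\varphi(x,u,\ldots,u_{[q]})$ with forward-shifts
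$y_{[\alpha]}=\delta^{\alpha}(y)$ is a flat output of (\ref{eq:sys}) if near
the base point
\begin{equation}
(x,u)=F(y,y_{[1]},\ldots,y_{[r]})\label{eq:param}
\end{equation}
for some $r$ and some smooth map $F$. We call (\ref{eq:param}) a flat
parameterization of order $r$. A system with a flat output is forward-flat
around $(x_{0},u_{0})$.
\end{defn}

By submersivity, the functions $\theta=f(x,u)$ can be completed by $m$
functions $\xi=h(x,u)$ to coordinates $(\theta,\xi)$ on the $(x,u)$-space.
In any such \emph{adapted coordinates}, the distribution of all vector fields
on the $(x,u)$-space that annihilate $\rd f$ is
\[
D=\spn\{\rd f\}^{\perp}=\spn\{\partial_{\xi}\}\,.
\]
We extend these vector fields by zero components in the directions
$u_{[1]},u_{[2]},\ldots$.

In the coordinates $(\theta,\xi,u_{[1]},\ldots)$, the operator $\delta$ merely
renames $(x,u,u_{[1]},\ldots)$ as $(\theta,u_{[1]},u_{[2]},\ldots)$. Hence
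\emph{the shifted functions and 1-forms are exactly those which contain
neither $\xi$ nor $\rd\xi$}, and on these the backward-shift $\delta^{-1}$
undoes the renaming. Two rules follow. By (\ref{eq:Lie}),
\begin{equation}
L_{v}(a\,\rd\delta(g))=(L_{v}a)\,\rd\delta(g)\quad\text{for }v\in D\,.
\label{eq:rule_Lie}
\end{equation}
Moreover, for arbitrary 1-forms $\omega,\omega^{1},\ldots,\omega^{p}$,
\begin{multline}
\omega\in\spn\{\omega^{1},\ldots,\omega^{p}\}\\
\Longleftrightarrow\quad
\delta(\omega)\in\spn\{\delta(\omega^{1}),\ldots,\delta(\omega^{p})\}\,.
\label{eq:rule_shift}
\end{multline}
For ``$\Rightarrow$'', apply $\delta$. For ``$\Leftarrow$'', note that in a
relation $\delta(\omega)=\sum_{i}b_{i}\,\delta(\omega^{i})$ only the
coefficients $b_{i}$ can depend on $\xi$. Fix $\xi$ at its value $\xi_{0}$ at
the base point and apply $\delta^{-1}$.

\section{Invariant Codistributions and Taylor Coefficients}
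\label{sec:invariant}

A codistribution $Q$ is called invariant if $L_{v}Q\subset Q$ for all
$v\in D$. The \emph{invariant extension} of $Q$ is the span of the 1-forms of
$Q$ and of all their iterated Lie derivatives along vector fields of $D$. It
is invariant by the product rule, and it lies in every invariant
codistribution that contains $Q$.

The following lemma provides exact, shifted generators for the invariant
extensions that occur in the test. The idea is to choose as many of the
coordinates $\xi$ as possible among the given functions.

\begin{lem}\label{lem:exact}
Let $P=\spn\{\rd z\}$ with an independent tuple $z(x,u)$. Suppose that
$P\cap\spn\{\rd f\}$ and its invariant extension $P^{+}$ have constant
dimension. Then $P^{+}=\spn\{\rd\delta(g)\}$ for an independent tuple $g(x)$.
\end{lem}

\begin{proof}
Along with the intersection, the sum $P+\spn\{\rd f\}$ has constant dimension.
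Select components $\eta$ of $z$ such that $\rd f,\rd\eta$ is a basis of this
sum, and complete $\eta$ to a tuple $\xi$ such that $(\theta,\xi)$ are adapted
coordinates. By (\ref{eq:dependence}),
\begin{equation}
z=G(\theta,\eta)\,.\label{eq:G}
\end{equation}
The 1-forms $\partial_{\theta}G\,\rd\theta=\rd z-\partial_{\eta}G\,\rd\eta$
lie in $P$, because $\eta$ is part of $z$. Conversely, a linear combination
$a\,\rd z$ which lies in $\spn\{\rd\theta\}$ equals
$a\,\partial_{\theta}G\,\rd\theta$. Thus
$P\cap\spn\{\rd f\}=\spn\{\partial_{\theta}G\,\rd\theta\}$. By
(\ref{eq:rule_Lie}), Lie derivatives along $D$ act only on the coefficients of
$\rd\theta$, and therefore
\begin{equation}
P^{+}=\spn\{\partial_{\theta}\partial_{\eta}^{\beta}G(\theta,\eta)\,\rd\theta
\,:\,|\beta|\geq0\}\,,\label{eq:generators}
\end{equation}
where $\beta$ runs through all multi-indices.

Let $p=\dim(P^{+})$. After renumbering the components of $\theta$, Gaussian
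elimination gives a basis of $P^{+}$ of the form
\[
\omega^{i}=\rd\theta^{i}+\sum_{l>p}a_{l}^{i}(\theta,\xi)\,\rd\theta^{l}\,,
\quad i=1,\ldots,p\,.
\]
The Lie derivative of $\omega^{i}$ along $\partial_{\xi^{j}}$ belongs to
$P^{+}$ and contains none of $\rd\theta^{1},\ldots,\rd\theta^{p}$, so it is
zero. Hence the $a_{l}^{i}$ do not depend on $\xi$. In other words, the
subspace of $\mathbb{R}^{n}$ spanned by the rows of all the matrices
$\partial_{\theta}\partial_{\eta}^{\beta}G(\theta,\eta)$ depends only on
$\theta$. We may therefore fix $\eta$ in (\ref{eq:generators}) at its value
$\eta_{0}$ at the base point. The generators then become the differentials
$\rd\delta(g_{\beta})$ with
\begin{equation}
g_{\beta}(x)=\partial_{\eta}^{\beta}G(x,\eta_{0})\,.\label{eq:Taylor}
\end{equation}
Take for $g$ any $p$ independent functions among the components of the
$g_{\beta}$.
\end{proof}

Up to constant factors, the functions (\ref{eq:Taylor}) are the Taylor
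coefficients of (\ref{eq:G}) with respect to $\eta$, and we refer to them as
such.

\begin{example}
The running example of \cite{KSS} is
\[
x^{1,+}=u^{1}-x^{2},\quad x^{2,+}=x^{1}(u^{1}-u^{2}),\quad x^{3,+}=u^{2}
\]
with $x_{0}=(\tfrac{1}{2},\tfrac{1}{2},0)$ and $u_{0}=(1,0)$. For $z=x$ and
$\eta=(x^{2},x^{3})$, the only nontrivial equation in (\ref{eq:G}) is
$x^{1}=\theta^{2}/(\theta^{1}-\theta^{3}+\eta^{1})$. With
$w=x^{1}-x^{3}+\tfrac{1}{2}$, its coefficients (\ref{eq:Taylor}) are
$x^{2}/w$, $-x^{2}/(w)^{2}$, and further functions of $x^{2}$ and $w$. The
first two are independent, so
$\spn\{\rd g\}=\spn\{\rd x^{1}-\rd x^{3},\rd x^{2}\}$.
\end{example}

\begin{rem}
The map $\eta\mapsto G(x,\eta)$ lists the values which $z$ takes on the
predecessors of the state $x$, and $g(x)$ is computed from this list. This
resembles the merging of states with equal predecessors in Williams'
classification of one-sided shifts of finite type \cite{Williams}. The
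analogy is not used in the proofs.
\end{rem}

\section{Proof of the Dual Test for Forward-flatness}\label{sec:test}

We first recall the sequence of \cite{KSS}, and then compare it with the
forward-shifts of a flat output.

\subsection{The Sequence of Codistributions}

\begin{algo}\label{alg:sequence}
(\cite{KSS}) Put $P_{1}=\spn\{\rd x\}$. For $k\geq1$, pass from $P_{k}$ to
$P_{k+1}$ in three steps:
\begin{enumerate}
\item[\emph{1.}] Form $P_{k}\cap\spn\{\rd f\}$.
\item[\emph{2.}] Let $P_{k+1}^{+}$ be its invariant extension.
\item[\emph{3.}] Put $P_{k+1}=\delta^{-1}(P_{k+1}^{+})$, i.e., apply
$\delta^{-1}$ to a basis of $P_{k+1}^{+}$ that consists of shifted 1-forms.
\end{enumerate}
The first index $k$ with $P_{k+1}=P_{k}$ is denoted by $\bar{k}$.
\end{algo}

In \cite{KSS}, all codistributions and Jacobian matrices under consideration
are assumed to have locally constant dimension and rank. From now on we
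impose the following part of that hypothesis.

\begin{assumption}\label{ass:regular}
The codistributions formed in Steps 1 and 2 have constant dimension near
$(x_{0},u_{0})$.
\end{assumption}

It is convenient to prepend $P_{0}=\spn\{\rd x,\rd u\}$. For $k=0$, the three
steps give $P_{1}^{+}=\spn\{\rd f\}$ and reproduce $P_{1}$.

\begin{prop}\label{prop:sequence}
Under Assumption \ref{ass:regular}, the sequence is well-defined and satisfies
\[
P_{0}\supset P_{1}\supset\ldots\supset P_{\bar{k}}=P_{\bar{k}+1}=\ldots\,.
\]
There are independent tuples $z_{0}=(x,u)$ and $z_{k}(x)$, $k\geq1$, such that
for all $k\geq0$
\begin{equation}
P_{k}=\spn\{\rd z_{k}\}\,,\quad P_{k+1}^{+}=\spn\{\rd\delta(z_{k+1})\}\,.
\label{eq:z}
\end{equation}
\end{prop}

\begin{proof}
Given $z_{k}$, Lemma \ref{lem:exact} supplies $z_{k+1}=g$ and hence the basis
required in Step 3. By (\ref{eq:rule_shift}), Step 3 does not depend on the
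choice of this basis and preserves inclusions. Steps 1 and 2 preserve
inclusions too, so $P_{1}\subset P_{0}$ implies $P_{k+1}\subset P_{k}$ for all
$k$. The dimension can drop only finitely often, and the sequence is constant
from its first repetition on.
\end{proof}

\subsection{Flat Outputs and Termination of the Sequence}

For the necessity of the condition $P_{\bar{k}}=0$, we follow the shifts of a
flat output through the algorithm. Step 1 eliminates $\rd y$, Step 2 cannot
bring it back, and Step 3 lowers all remaining shifts by one.

\begin{lem}\label{lem:necessity}
Under Assumption \ref{ass:regular}, a flat parameterization (\ref{eq:param})
of order $r$ implies
\begin{equation}
P_{k}\subset\spn\{\rd y_{[\alpha]}\,:\,0\leq\alpha\leq r-k\}
\label{eq:inclusion}
\end{equation}
for $k=0,\ldots,r+1$. In particular, $P_{r+1}=0$.
\end{lem}

\begin{proof}
Fix any adapted coordinates. By (\ref{eq:param}) we have
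$\xi=H(y,y_{[1]},\ldots,y_{[r]})$ with $H=h\circ F$. The shifted functions
$y_{[1]},\ldots,y_{[r]}$ do not depend on $\xi$, so differentiation with
respect to $\xi$ gives $I_{m}=\partial_{y}H\,\partial_{\xi}y$. Hence the
$m\times m$ matrix $\partial_{\xi}y$ is invertible.

For $k=0$, (\ref{eq:inclusion}) follows by differentiating (\ref{eq:param}).
Suppose that it holds for some $k\leq r$, and put $s=r-k$. Every 1-form
$\omega\in P_{k}\cap\spn\{\rd f\}$ can be written as
\[
\omega=a_{0}\,\rd y+a_{1}\,\rd y_{[1]}+\ldots+a_{s}\,\rd y_{[s]}
\]
with row vectors $a_{\alpha}$. Comparing the coefficients of $\rd\xi$ gives
$0=a_{0}\,\partial_{\xi}y$, and thus $a_{0}=0$. Consequently,
\[
P_{k}\cap\spn\{\rd f\}\subset\spn\{\rd y_{[1]},\ldots,\rd y_{[s]}\}\,.
\]
The right-hand side is invariant by (\ref{eq:rule_Lie}), so it also contains
$P_{k+1}^{+}$. Now (\ref{eq:rule_shift}) yields (\ref{eq:inclusion}) for
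$k+1$.
\end{proof}

For the sufficiency, a flat output is selected from the tuples $z_{k}$.

\begin{lem}\label{lem:sufficiency}
Under Assumption \ref{ass:regular}, let $P_{\bar{k}}=0$. Then $m$ of the
components of $z_{0},\ldots,z_{\bar{k}-1}$ form a flat output with a
parameterization of order $\bar{k}-1$.
\end{lem}

\begin{proof}
Start with the empty tuple $y$. For $k=\bar{k}-1,\ldots,0$, in this order,
append components of $z_{k}$ to $y$ until $\rd f,\rd y$ is a basis of
$P_{k}+\spn\{\rd f\}$. This is possible because these sums have constant
dimension and grow as $k$ decreases. At the end $\rd f,\rd y$ is a basis of
$P_{0}$, so $y$ has $m$ components.

The differentials selected up to and including stage $k$ lie in $P_{k}$, since
the sequence is nested. Subtracting a suitable combination of them from any
1-form of $P_{k}$ therefore leaves a 1-form of
$P_{k}\cap\spn\{\rd f\}\subset P_{k+1}^{+}$. With (\ref{eq:z}), we get
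\[
\spn\{\rd z_{k}\}\subset\spn\{\rd y,\rd\delta(z_{k+1})\}\,.
\]
The tuple $(y,\delta(z_{k+1}))=(y,z_{k+1}\circ f)$ is independent, because
$(y,f)$ and $z_{k+1}$ are. Hence (\ref{eq:dependence}) gives
\begin{equation}
z_{k}=\Psi_{k}(y,\delta(z_{k+1}))\,,\quad k=0,\ldots,\bar{k}-1\,.
\label{eq:recursion}
\end{equation}
As $z_{\bar{k}}$ is empty, descending induction in (\ref{eq:recursion}) shows
that $z_{k}$ is a smooth function of $y,\ldots,y_{[\bar{k}-1-k]}$. For
$z_{0}=(x,u)$, this is (\ref{eq:param}) with $r=\bar{k}-1$.
\end{proof}

The two lemmas give the main theorem of \cite{KSS}, supplemented by a
statement on the order.

\begin{thm}\label{thm:main}
A smooth submersive system (\ref{eq:sys}) that satisfies Assumption
\ref{ass:regular} is forward-flat around the equilibrium $(x_{0},u_{0})$ if
and only if $P_{\bar{k}}=0$. In this case, the smallest order of a flat
parameterization, taken over all flat outputs, is $\bar{k}-1$.
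\end{thm}

\begin{proof}
A flat parameterization of order $r$ gives $P_{r+1}=0$ by Lemma
\ref{lem:necessity}, and hence $P_{\bar{k}}=0$ and $\bar{k}\leq r+1$ by
Proposition \ref{prop:sequence}. Conversely, if $P_{\bar{k}}=0$, then Lemma
\ref{lem:sufficiency} provides a flat parameterization of order $\bar{k}-1$.
\end{proof}

\begin{rem}
The flat output of Lemma \ref{lem:sufficiency} is obtained by repeatedly
solving for $G$ in (\ref{eq:G}), forming finitely many of the derivatives
(\ref{eq:Taylor}), and selecting independent functions. No differential
equation has to be integrated, although $G$ need not be available in closed
form. If $\mathrm{rank}(\partial_{u}f)=m$, then $P_{1}+\spn\{\rd f\}=P_{0}$,
and nothing is appended at stage $k=0$. The flat output then depends on $x$
alone, in agreement with \cite{KSD}.
\end{rem}

\section{Examples}\label{sec:examples}

We apply the construction to the two main examples of \cite{KSS}. By
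(\ref{eq:rule_shift}), each $z_{k}$ with $k\geq1$ may be replaced by any
independent tuple whose differentials span $P_{k}$, and we use this freedom to
shorten the formulas.

\subsection{Academic Example}

Let
\[
\begin{aligned}
x^{1,+} & =x^{2}(u^{1}+1)\,, &
x^{4,+} & =x^{5}+1-\tfrac{x^{1}(u^{1}+1)}{x^{2}+1}\,,\\
x^{2,+} & =u^{1}\,, & x^{5,+} & =x^{2}+u^{2}\,,\\
x^{3,+} & =x^{4}+u^{2}-1\,,
\end{aligned}
\]
with $x_{0}=(0,0,0,1,0)$ and $u_{0}=(0,0)$. For $z_{1}=x$ and
$\eta=(x^{1},x^{3})$, the nontrivial equations in (\ref{eq:G}) are
\begin{equation}
x^{2}=a(\theta),\quad x^{4}=b(\theta),\quad
x^{5}=\theta^{4}-1+c(\theta)\,x^{1},\label{eq:academic}
\end{equation}
where
\begin{gather*}
a(\theta)=\tfrac{\theta^{1}}{\theta^{2}+1}\,,\qquad
c(\theta)=\tfrac{\theta^{2}+1}{a(\theta)+1}\,,\\
b(\theta)=\theta^{3}-\theta^{5}+a(\theta)+1\,.
\end{gather*}
The nonconstant Taylor coefficients are $a(x)$, $b(x)$, $x^{4}-1$ and $c(x)$,
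so we may take $z_{2}=(x^{1},x^{3}-x^{5},x^{2},x^{4})$. Next, with
$\eta=(x^{1},x^{3}-x^{5})$, only the first two equations of
(\ref{eq:academic}) remain, and $z_{3}=(a(x),b(x))$. The tuple $(f,z_{3})$ is
independent, whence $P_{4}=0$. Thus $y=(a(x),b(x))$ is a flat output, and the
minimal order is $3$. The flat output found in \cite{KSS} by means of the
Frobenius theorem is $(y^{1},y^{2}-y^{1}-1)$.

\subsection{VTOL Aircraft}

The discretized aircraft model with sampling time $T>0$ is
\[
\begin{aligned}
x^{1,+} & =x^{1}+Tx^{3}, & x^{4,+} & =x^{4}+Tw\cos x^{5}-T,\\
x^{2,+} & =x^{2}+Tx^{4}, & x^{5,+} & =x^{5}+Tx^{6},\\
x^{3,+} & =x^{3}-Tw\sin x^{5}, & x^{6,+} & =x^{6}+Tu^{2},
\end{aligned}
\]
where $w=u^{1}-\varepsilon(x^{6})^{2}$. We take $x_{0}=0$ and $u_{0}=(1,0)$.
For $z_{1}=x$ and $\eta=(x^{4},x^{5})$, the map $G$ is determined by
\[
\begin{aligned}
x^{3} & =\theta^{3}+(\theta^{4}-x^{4}+T)\tan x^{5}, &
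x^{1} & =\theta^{1}-Tx^{3},\\
x^{6} & =(\theta^{5}-x^{5})/T, & x^{2} & =\theta^{2}-Tx^{4}.
\end{aligned}
\]
Its Taylor coefficients determine $\theta^{1},\ldots,\theta^{5}$ and do not
involve $\theta^{6}$, so $z_{2}=(x^{1},\ldots,x^{5})$. Omitting the equation
for $x^{6}$ removes $\theta^{5}$, which gives $z_{3}=(x^{1},\ldots,x^{4})$.
Now we can choose $\eta=(x^{3},x^{4})$, and the two equations on the right
give $z_{4}=(x^{1},x^{2})$. Since $(f,z_{4})$ is independent, $P_{5}=0$. Hence
$y=(x^{1},x^{2})$ is a flat output, and the minimal order is $4$.

\section{Conclusion}

We have proved the test of \cite{KSS} for smooth submersive systems near an
equilibrium, under the constant-dimension Assumption \ref{ass:regular},
without decomposing the system. Taylor coefficients provide exact bases of the
codistributions, the inclusion (\ref{eq:inclusion}) gives necessity, and the
recursion (\ref{eq:recursion}) gives sufficiency. In the same setting, the
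length of the sequence determines the minimal order of a flat
parameterization. Equilibria at which the dimensions are not locally constant,
and flat outputs that involve backward-shifts, are covered neither by the
original theorem nor by this proof.

\end{document}
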